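\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tB}{\tilde B}
\newcommand{\he}{\hat e}

\title{Convergence and Non-Convergence of Actor-Critic Methods\\
with Shared Weights, Applied to A2C and PPO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We settle whether actor-critic methods converge when the policy and the value function share weights, as they commonly do in A2C and Proximal Policy Optimization (PPO). In general they do not, even with an unbiased policy gradient and a value head that can represent every value function. For every value coefficient, and also on two time scales, there is a two-armed bandit on which the iterates stay bounded and the policy almost surely fails to converge. In another example the critic becomes exact while the actor converges to the worst policy in its class. We then prove that bounded runs reach an exact critic and a stationary policy under a matrix inequality which compares the kernel of the value head with the sensitivity of the true values. The inequality does not involve the value coefficient, and its constant is optimal. A finite increase of the learning rate of the head enforces it, and a correction term makes it unnecessary. The proofs extend two time-scale stochastic approximation with a control process to iterates that act on the same coordinates. Earlier proofs require that a step of the critic leaves the policy unchanged.
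\end{abstract}

\section{Introduction}

Many deep reinforcement learning agents compute their policy and their value function with a single network. Examples are A3C and its synchronous version A2C \citep{Mnih16}, IMPALA \citep{Espeholt18}, and the Dota~2 agent of \citet{Berner19}. This design is the reason why the objective of PPO adds a value loss to the policy loss \citep{Schulman17}. Existing convergence proofs do not cover it. Such proofs are available for linear critics on two time scales \citep{Konda03,Wu20} and on one time scale \citep{Olshevsky23,Chen23}, and for neural critics \citep{Wang20,Tian23,Georgoudios26}. Recent work weakens the assumptions and gives concentration bounds \citep{Hamza26,Singh26}. In all of these, actor and critic have their own parameter vectors, as they have in the underlying two time-scale theory \citep{Borkar97,Karmakar18,Mahadevan26}. The features of the critic may depend on the actor \citep{Konda03}, and both networks may start from the same weights \citep{Wang20}, but a step of the critic never changes the policy. \citet{Holzleitner20} admit deep networks of any architecture and explicitly exclude shared weights. Interference between the two losses has been studied experimentally \citep{Andrychowicz21,Cobbe21,Raileanu21}. To our knowledge, neither a convergence proof nor a proof of non-convergence has been given for the shared algorithm.

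We give both. It is not surprising that sharing can bias the policy if the network is too small for both tasks. We therefore concentrate on the favorable case in which the value head alone can fit the values. The equilibria are then exactly the desired ones: the critic is exact and the policy gradient vanishes. The remaining difficulty is dynamical. A step of the critic changes the policy, and thereby moves the critic's own target.

Our main result says how much of this feedback can be tolerated. Let $B$ be the Jacobian of the true values with respect to the weights of the policy, let $K$ be the Gram matrix of the gradients of the value head, and let $\kappa$ be the factor by which the head learns faster than the rest of the critic. For Monte Carlo returns, and at an exact critic, our condition reads
\begin{equation}\label{eq:intro}
BB^\top\prec4\kappa K .
\end{equation}
The constant $4$ cannot be increased. Speeding up the whole critic, which is the classical remedy, does not help when \eqref{eq:intro} fails. It can even reverse the direction of learning.

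The proofs build on the approach of \citet{Holzleitner20}. They treat whole episodes as samples, and they collect greediness, regularization and previous policies in a control process of a two time-scale stochastic approximation. We add two components to the control: the ratio of the learning rates, which lets us treat one and two time scales together, and a memory of earlier residuals of the critic. The theorem of \citet{Karmakar18} on which they rely does not apply here, since no shared weight is a slow variable. We construct slow variables with perturbed test functions \citep{Kushner03}, which amounts to a first-order form of the reduction of \citet{Katzenberger91}. A fast linear head on slow features was proposed for policy evaluation by \citet{Chung19}, and our treatment of bootstrapping is a small-gain argument in the spirit of \citet{Olshevsky23}. Restoring a neglected gradient with the help of a second estimate of the residual goes back to \citet{Baird95} and \citet{Maei09}. In summary, we show that:
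\begin{itemize}[nosep]
\item shared weights can destroy convergence for every value coefficient and on two time scales,
\item an exact critic can lead an unbiased actor to its worst policy,
\item a condition of the form \eqref{eq:intro} restores convergence, and its constant is optimal,
\item a fast enough head also covers bootstrapped returns and PPO,
\item a correction based on a controlled Markov process removes the condition.
\end{itemize}

Section~\ref{sec:results} states the convergence theorem, its consequence for A2C and PPO, and the negative results. Section~\ref{sec:proof} lists the assumptions and proves the convergence theorem. The appendix proves the negative results.

\section{The Main Results}\label{sec:results}

\subsection{Abstract Setting and Main Theorem}

\paragraph{Preliminaries.}
The MDP is finite and undiscounted, has bounded rewards, and produces episodes $(s_0,a_0,R_1,\dots,s_T,a_T,R_{T+1})$. The return from time $t$ is $G_t=\sum_{k=t}^TR_{k+1}$. Every state in $\cS$ is reachable and determines its time index, so an episode visits it at most once. The algorithm has the following ingredients.
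\begin{itemize}[leftmargin=*]
\item The weights are $w=(\theta,\omega)$. The logits $\psi(s,a;\theta)$ depend on $\theta$ only. The critic $V(s;\theta,\omega)$ depends on \emph{both} parts. We call $\omega$ the value head. It may itself be a deep network.
\item Actor and critic have learning rates $a(n)$ and $b(n)$. The control is $z_n=(r_n,(z_1)_n,(z_2)_n)$, where $r_n=a(n)/b(n)$. The component $z_1$ sets the greediness of the policy $\pi(a\mid s)\propto\exp(z_1\psi(s,a;\theta))$, and $z_2$ is the weight of the entropy $\cH(s)$ of $\pi(\cdot\mid s)$.
\item Under $\pi$, let $d(s)$ be the probability of visiting $s$, and let $v(s)$ be its true value. We regard $d,v,V$ as vectors indexed by $\cS$, and write $D=\operatorname{diag}(d)$. The error of the critic is $e=v-V$.
\item The losses of actor and critic are
\[
L_h(\theta,z)=-\E_\pi\Big[G_0+z_2\sum_t\cH(s_t)\Big],\qquad
L_g(w,z)=\tfrac12\,e^\top De .
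\]
We put $h=\nabla_\theta L_h$.
\end{itemize}
Iteration $n$ samples one episode with the current policy. Let $\ell_t=\nabla_\theta\log\pi(a_t\mid s_t)$. For $\lambda\in[0,1]$ and with $V(s_{T+1})=0$, let
\[
\delta_t=\sum_{k\ge t}\lambda^{k-t}\big(R_{k+1}+V(s_{k+1})-V(s_k)\big)
\]
be the generalized advantage estimate \citep{Schulman16}. For $\lambda=1$ it equals $G_t-V(s_t)$. The sampled gradient of the actor is
\[
\hat h_n=-\sum_t\delta_t\ell_t-(z_2)_n\sum_t\Big(\nabla_\theta\cH(s_t)+\cH(s_t)\sum_{k<t}\ell_k\Big).
\]
Like \citet{Holzleitner20}, we use the full gradient of the regularizer. Implementations often omit its last term, which is absent in all our counterexamples. The algorithm is
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_{n+1}&=\theta_n-a(n)\,\hat h_n+b(n)\sum_t\delta_t\nabla_\theta V(s_t),\\
\omega_{n+1}&=\omega_n+\kappa\,b(n)\sum_t\delta_t\nabla_\omega V(s_t),
\end{aligned}
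\end{equation}
with a constant $\kappa>0$. For $\kappa=1$ and $b(n)=c\,a(n)$ this is the usual stochastic gradient step on the combined objective with \emph{value coefficient} $c$. For $r_n\to0$ it is the two time-scale algorithm.

We also consider a \emph{corrected algorithm} for $\lambda=1$. It stores the residual $\he_n(s)$ observed at the last visit of each state. Thus $\he_0=0$, $\he_{n+1}(s_t)=\delta_t$ for the states of episode $n$, and the other entries are kept. This memory is a Markov process controlled by $(w_n,z_n)$. The corrected algorithm subtracts $b(n)\hat m_n$ from $\theta_{n+1}$ in \eqref{eq:alg}, where
\begin{equation}\label{eq:corr}
\hat m_n=\sum_t\he_n(s_t)\,\delta_t\Big(\sum_{k\ge t}\ell_k+\frac12\sum_{k<t}\ell_k\Big).
\end{equation}

\paragraph{Main Theorem.}
We need the following matrices, whose rows are indexed by states:
\[
A=\frac{\partial V}{\partial\theta},\quad
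\Phi=\frac{\partial V}{\partial\omega},\quad
K=\Phi\Phi^\top,\quad
B=\frac{\partial v}{\partial\theta},\quad
\tB=B+\frac12\operatorname{diag}(e)\frac{\partial\log d}{\partial\theta}.
\]
For a closed set $\cW$ of weights, let $\cE$ be the event that $w_n\in\cW$ for all large $n$. The assumptions are stated in Section~\ref{sec:proof}. In brief, (A1) and (A2) concern the schedules, (L1) is smoothness, (L2) says that $K$ is positive definite, and (L3) is \eqref{eq:intro} for $B$ and $\tB$.

\begin{theorem}\label{th:main}
Assume (A1) and (A2), and let $\cW$ satisfy (L1) and (L2). Suppose that one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item $\lambda=1$ and (L3) holds;
\item $\lambda\in[0,1]$, $V$ is affine in $\omega$, and $\kappa>\kappa_0$, where the finite constant $\kappa_0$ depends only on the MDP, the network, $\cW$ and the range of the control;
\item $\lambda=1$, $\kappa>0$ is arbitrary, and the corrected algorithm is used.
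\end{enumerate}
Then almost surely on $\cE$ the sequence $L_h(\theta_n,z_n)$ converges, and
\[
e(w_n,z_n)\to0,\qquad h(\theta_n,z_n)\to0 .
\]
If (L2) is dropped in case (iii), then $\nabla_w(rL_h+L_g)(w_n,z_n)\to0$ still holds almost surely on $\cE$.
\end{theorem}

\subsection{Convergence Proof for A2C and PPO}

A2C is the iteration \eqref{eq:alg}. PPO keeps the weights $w_n$ that generated the episode, and freezes the advantages $\delta_t$ and the targets $V(s_t;w_n)+\delta_t$. It then makes a fixed number $N$ of steps with learning rates $a(n)/N$ and $b(n)/N$. In these steps the critic regresses on the frozen targets. The term $\delta_t\ell_t$ is replaced by the gradient of $\delta_t\,\pi(a_t\mid s_t;\theta)/\pi(a_t\mid s_t;\theta_n)$, either clipped with a fixed range or combined with a Kullback--Leibler penalty of bounded weight \citep{Schulman17}.

\begin{corollary}[Convergence of A2C and PPO]\label{cor:ppo}
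Cases (i) and (ii) of Theorem~\ref{th:main} also hold for PPO. Suppose in addition that $\cW$ is compact, that $(z_2)_n\to\nu>0$, and that logits and value are trained linear heads on common features $\varphi(s;\theta)$, $s\in\cS$, which are linearly independent on $\cW$. Then for both algorithms, almost surely on $\cE$, the policy converges to the optimal policy of the MDP with entropy weight $\nu$.
\end{corollary}

\begin{proof}
On $\cE$ and for large $n$, the inner iterates lie within $O(b(n))$ of $w_n$. The probability ratios are then $1+O(b(n))$, no clipping occurs, and the gradient of the penalty is $O(b(n))$. Hence the $N$ steps together differ from \eqref{eq:alg} by $O(b(n)^2)$. The proof of Theorem~\ref{th:main} allows such an error, see \eqref{eq:sa}.

At a limit point of $(w_n,z_n)$, the gradient of $L_h$ with respect to the policy head vanishes. By linear independence, so does its derivative with respect to each logit. This derivative is
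\[
-z_1d(s)\pi(a\mid s)\Big(q(s,a)-\nu\log\pi(a\mid s)-\sum_{a'}\pi(a'\mid s)\big(q(s,a')-\nu\log\pi(a'\mid s)\big)\Big),
\]
where $q(s,a)$ is the expected return plus $\nu$ times the expected entropy at later times. Since $d$ and $\pi$ are positive, $\pi(a\mid s)\propto\exp(q(s,a)/\nu)$ for all $s$. By backward induction in time, this characterizes the optimal regularized policy.
\end{proof}

\subsection{Non-Convergence of A2C}

The examples use \eqref{eq:alg} with episodes of one step, so $\lambda$ plays no role and $\hat h_n$ is unbiased. There are two actions, $0$ and $1$, and action $0$ has logit zero. We take $z_1=1$ and a constant entropy weight $z_2=\nu$. The logistic function is denoted by $\sigma$. The learning rates satisfy (A2), and $r_n$ is non-increasing with limit $r\ge0$.

\begin{theorem}[Failure, and optimality of the constant]\label{th:bandit}
Consider one state, rewards $0$ and $\Delta>0$ for actions $0$ and $1$, an entropy weight $\nu>0$, and the network
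\[
\pi(1)=\sigma(\theta),\qquad V=\omega+\alpha\theta
\]
with a constant $\alpha$. Let $\theta^*=\Delta/\nu$ be the minimizer of $L_h$, and let $B^*=\Delta\sigma'(\theta^*)$. From every starting point the iterates are almost surely bounded, and the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\Delta<8\sqrt\kappa$, then $\theta_n\to\theta^*$ almost surely.
\item If $\alpha>r$ and $\kappa+\alpha^2+rB^*/\theta^*<\alpha B^*$, then almost surely $\theta_n$ does not converge.
\end{enumerate}
\end{theorem}

In case (b) the expected return does not converge either, and $h(\theta_n)\not\to0$. Two choices of parameters are of interest.
\begin{itemize}[leftmargin=*]
\item Given any $r\ge0$ and $\kappa>0$, case (b) holds for $\alpha=r+1$ and $\Delta=\nu>(\kappa+\alpha^2)/\sigma'(1)$. Hence no value coefficient is safe, and neither is a separation of time scales.
\item Given any $\Delta>8\sqrt\kappa$, choose $\nu$ so large that $B^*>2\sqrt\kappa$, and put $\alpha=B^*/2$. Then case (b) holds for all small $r\ge0$. Here $K=1$ and $\sup_\theta B^2=\Delta^2/16$. Hence Theorem~\ref{th:main}(i) becomes false if the constant $4$ in (L3) is replaced by any larger number.
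\end{itemize}

The failure does not depend on a fixed coupling $\alpha$. It occurs in the smallest network with a shared hidden unit, with all weights trained and both heads initialized at zero.

\begin{theorem}[A fully trained network]\label{th:relu}
Consider one state, rewards $R$ and $R+\Delta$ with $\Delta>0$, an entropy weight $\nu>0$, and the network
\[
\pi(1)=\sigma\big(p\max(x,0)\big),\qquad V=\omega\max(x,0),\qquad\theta=(x,p),
\]
started at $(x,p,\omega)=(1,0,0)$. Let $\kappa=1$ and $r_n=r>0$. There is a constant $C=C(R,\Delta,\nu,r)$ such that with probability at least $1-C\sum_nb(n)^2$ the weights are bounded and the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\Delta<4\sqrt2$, the policy converges to the optimal regularized policy.
\item If $\Delta=11/\sigma'(\psi^*)$, $\nu=\Delta/\psi^*$ and $R=\psi^*-\Delta\sigma(\psi^*)$, where $\psi^*=\max(3,10r)$, the policy does not converge.
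\end{enumerate}
\end{theorem}

The failure does not depend on the entropy bonus either. Without it, something worse than oscillation can happen.

\begin{theorem}[Convergence to the worst policy]\label{th:worst}
Consider three initial states with probabilities $d=(3/5,1/5,1/5)$, in each of which action $i$ has reward $i$. Let $\nu=0$, $\kappa=1$, $\theta\in\mathbb R^2$, $\omega\in\mathbb R^3$, and
\[
\pi(1\mid s)=\sigma\big(\tfrac{100}9(B_0\theta)_s-\log9\big),\quad V=\omega+A\theta,\quad
A=\begin{pmatrix}1&0\\1&1\\0&0\end{pmatrix},\quad
B_0=\begin{pmatrix}0&-5\\4&3\\-4&12\end{pmatrix}.
\]
The expected return has its unique global minimum at $\theta=0$. Let $w^*$ be the point with $\theta=0$ and $e=0$. There are constants $\bar r,C>0$ such that $r_0\le\bar r$ implies
\[
\Prob(w_n\to w^*)\ \ge\ 1-C\Big(|w_0-w^*|^2+\sum_nb(n)^2\Big).
\]
\end{theorem}

\section{Assumptions and Proof of Theorem~\ref{th:main}}\label{sec:proof}

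We first collect the tools from stochastic approximation, and then apply them to \eqref{eq:alg}. The history before episode $n$ is denoted by $\cF_n$. A subscript $n$ on a function means evaluation at $(w_n,z_n)$. The positive constants $c$ and $C$ may change from line to line.

\subsection{The Stochastic Approximation Theory}

\begin{itemize}[leftmargin=2.7em]
\item[\textbf{(A1)}] \emph{Control.} The variable $z_n$ is $\cF_n$-measurable and lies in a compact box $Z\subset[0,\infty)\times[1,\infty)\times[0,\infty)$. Almost surely $\sum_n|z_{n+1}-z_n|<\infty$.
\item[\textbf{(A2)}] \emph{Learning rates.} The rates are deterministic and positive, $b(n)$ is non-increasing, $\sum_na(n)=\infty$ and $\sum_nb(n)^2<\infty$.
\end{itemize}
All bounded monotone schedules satisfy (A1). Since $r_n$ is bounded, $\sum_nb(n)=\infty$.

Call a function of $(w,z)$ \emph{$j$-regular} if, for some $\varepsilon>0$, it is $C^j$ and bounded together with its derivatives up to order $j$ on $\{w:\operatorname{dist}(w,\cW)<\varepsilon\}\times Z$. We will verify the following property of the iterates.
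\begin{itemize}[leftmargin=2.7em]
\item[\textbf{(A3)}] \emph{Form of the recursion.} On $\cE$,
\begin{equation}\label{eq:sa}
w_{n+1}=w_n+b(n)\big(F_n+\xi_{n+1}+\Xi_n(\he_{n+1}-\he_n)\big)+O(b(n)^2).
\end{equation}
Here $F$ is $0$-regular, $\Xi$ is $1$-regular, and $\E[\xi_{n+1}\mid\cF_n]=0$. The sequences $\xi_n$, $\E[|\xi_{n+1}|^2\mid\cF_n]$ and $\he_n$ are bounded on almost every path in $\cE$.
\end{itemize}
A dot denotes the derivative along the mean field $F$ at fixed $z$. Thus $F=(\dot\theta,\dot\omega)$ and $\dot U=\langle\nabla_wU,F\rangle$. The first lemma removes the noise and the control. The summation by parts in its proof is the usual device for Markov noise \citep{Benveniste90}.

\begin{lemma}\label{lem:transfer}
Assume (A1)--(A3) and let $U$ be $2$-regular. Almost surely on $\cE$,
\[
U_{n+1}-U_n=b(n)\dot U_n+\varepsilon_n\quad\text{for large }n,\qquad\text{where }\sum_n\varepsilon_n\text{ converges}.
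\]
If moreover $\dot U_n\le Y_n'-Y_n$ with $Y_n,Y_n'\ge0$ and $\sum_nb(n)Y_n'<\infty$, then $U_n$ converges and $\sum_nb(n)Y_n<\infty$.
\end{lemma}

\begin{proof}
For large $n$, Taylor's formula gives
\[
U_{n+1}-U_n=\langle\nabla_wU_n,w_{n+1}-w_n\rangle+O\big(b(n)^2+|z_{n+1}-z_n|\big).
\]
Insert \eqref{eq:sa}. The martingale with increments $b(n)1_{\{w_n\in\cW\}}\langle\nabla_wU_n,\xi_{n+1}\rangle$ has summable conditional variances on $\cE$, so it converges almost surely there. The vectors $k_n=b(n)\Xi_n^\top\nabla_wU_n$ tend to zero, and
\[
|k_{n+1}-k_n|=O\big(b(n)-b(n+1)+b(n)^2+|z_{n+1}-z_n|\big)
\]
is summable. Summation by parts shows that $\sum_n\langle k_n,\he_{n+1}-\he_n\rangle$ converges. This proves the first claim. Under the additional hypothesis, $U_n+\sum_{j<n}b(j)(Y_j'-\dot U_j)$ converges. Since $U$ is bounded and $Y_j'-\dot U_j\ge Y_j\ge0$, the second claim follows.
\end{proof}

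We also use two standard facts about sequences.

\begin{lemma}\label{lem:seq}
Let $x_{n+1}=x_n+\gamma_nf_n+\varepsilon_n$ be real, where $f_n$ is bounded, $0<\gamma_n\to0$, $\sum_n\gamma_n=\infty$, and $\sum_n\varepsilon_n$ converges.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\sum_n\gamma_n1_{\{|x_n|>\varepsilon\}}<\infty$ for every $\varepsilon>0$, then $x_n\to0$.
\item If $f_n\le0$ for all large $n$ with $x_n>\bar x$, then $x_n$ is bounded above. If even $f_n\le-c<0$ for these $n$, then $\limsup_nx_n\le\bar x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|x_n|\le\varepsilon$ infinitely often. A late run of indices with $|x_n|>\varepsilon$ starts at $|x_n|\le\varepsilon+o(1)$, and $x_n$ changes by $o(1)$ during the run.
(b) During a run of indices with $x_n>\bar x$, the sequence exceeds its first value by at most a partial sum of the $\varepsilon_n$. A late run starts below $\bar x+o(1)$. Under the stronger hypothesis every run ends.
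\end{proof}

\subsection{Application to the Proof of the Main Result}

\paragraph{Assumptions on the network.}
\begin{itemize}[leftmargin=2.7em]
\item[\textbf{(L1)}] The functions $\pi(a\mid s)$, $\cH(s)$, $1/d(s)$ and $V(s)$ are $4$-regular, and $\nabla_\theta\log\pi(a\mid s)$ is $1$-regular.
\item[\textbf{(L2)}] There is $k_0>0$ with $K\succeq k_0I$ on $\cW$.
\item[\textbf{(L3)}] There is $\eta<1$ with $BB^\top\preceq4\eta\kappa K$ and $\tB\tB^\top\preceq4\eta\kappa K$ on $\cW\times Z$.
\end{itemize}
We comment on each of them.
\begin{itemize}[leftmargin=*]
\item \emph{Comment on (L1).} It holds for every $C^4$ network and every compact $\cW$. The event $\cE$ then plays the role of the usual assumption of bounded iterates. Lemma~\ref{lem:linear} in the appendix gives a class of linear networks for which $\cE$ has probability one. Since $d$, $v$ and $L_h$ are polynomials in $\pi$, $\cH$ and $z_2$, they are $4$-regular.
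\item \emph{Comment on (L2).} For a linear head it means that the features of the states are linearly independent. Some assumption of this kind is needed. If the head is deleted in Theorem~\ref{th:bandit}, the equilibria solve $rh=\alpha(v-\alpha\theta)$, and in general $h\ne0$ there.
\item \emph{Comment on (L3).} The two inequalities coincide where $e=0$, and everywhere if $d$ does not depend on the policy. Neither involves $r$ or $A$.
\item \emph{Comment on necessity.} Apart from the case of equality, the first inequality is necessary in every MDP if stability is to hold for all couplings and all value coefficients. Let $\lambda=1$, fix $z_1,z_2$, and suppose that at $w^*$ we have $e=0$, $h=0$ and $BB^\top\not\preceq4\kappa K$. Add to $V$ a term linear in $\theta-\theta^*$ so that $A=B/2$ at $w^*$. This changes neither $B$ nor $K$. By \eqref{eq:field} and \eqref{eq:edot} below, the nonzero eigenvalues of the Jacobian of $F$ at $w^*$ and $r=0$ are those of
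\[
\big((B-A)A^\top-\kappa K\big)D=\big(\tfrac14BB^\top-\kappa K\big)D .
\]
One of them is positive by Sylvester's law of inertia. Hence $w^*$ is linearly unstable for all small $r$.
\end{itemize}

\paragraph{(A3) The mean field.}
Let $P$ be the transition matrix of the states under $\pi$. It is nilpotent. The expected one-step temporal difference errors form the vector $(I-P)e$. Given the episode up to $s_t$, the mean of $\delta_t$ is therefore $(Me)(s_t)$, where $M=(I-\lambda P)^{-1}(I-P)$. Put $y=DMe$.

The estimate $\hat h_n$ is affine in $V$. By the policy gradient theorem it is unbiased if $V=v$, and it is unbiased for every $V$ if $\lambda=1$. Hence \eqref{eq:alg} has the form \eqref{eq:sa} with $\Xi=0$ and
\begin{equation}\label{eq:field}
\dot\theta=-rh+A^\top y+O(r|e|),\qquad\dot\omega=\kappa\Phi^\top y .
\end{equation}
For $\lambda=1$ the $O$-term is zero and $y=De$. The bounds in (A3) follow from (L1).

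For the corrected algorithm, fix a state $s$ with time index $t$. The Markov property and the likelihood ratio formula give
\[
\E\Big[1_{\{s_t=s\}}\delta_t\sum_{k\ge t}\ell_k\Bigm|\cF_n\Big]=d(s)\nabla_\theta v(s),\qquad
\E\Big[1_{\{s_t=s\}}\delta_t\sum_{k<t}\ell_k\Bigm|\cF_n\Big]=e(s)\nabla_\theta d(s).
\]
Thus $\E[\hat m_n\mid\cF_n]=\tB^\top D\he_n$. Moreover $\E[\he_{n+1}-\he_n\mid\cF_n]=D(e-\he_n)$, and so
\[
-\E[\hat m_n\mid\cF_n]=-\tB^\top De+\tB^\top\E[\he_{n+1}-\he_n\mid\cF_n].
\]
Hence \eqref{eq:sa} holds, where $\Xi$ has the block $\tB^\top$ in the rows of $\theta$ and zero in the rows of $\omega$, and
\begin{equation}\label{eq:fieldcorr}
\dot\theta=-rh+(A-\tB)^\top y,\qquad\dot\omega=\kappa\Phi^\top y .
\end{equation}
The memory is bounded on $\cE$ because the residuals are. For both algorithms, the chain rule gives
\begin{equation}\label{eq:edot}
\dot e=(B-A)\dot\theta-\kappa Ky .
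\end{equation}

\paragraph{Slow variables.}
The critic moves $\theta$ at rate $b(n)$, so functions of $\theta$ are not slow. They become slow after a perturbation that is linear in $e$. Let $A_1=A$ for \eqref{eq:alg}, and let $A_1=A-B$ for the corrected algorithm. Define
\begin{equation}\label{eq:Lambda}
\Lambda=I+A_1^\top(\kappa K)^{-1}(A-B),\qquad Q=\Lambda^{-1}A_1^\top(\kappa K)^{-1}.
\end{equation}

\begin{lemma}\label{lem:slow}
Assume (L1) and (L2), and suppose that $\Lambda$ has a bounded inverse on $\cW\times Z$. Let $u(\theta,z)$ be $3$-regular. Then $\tilde u=u+\langle\nabla_\theta u,Qe\rangle$ is $2$-regular, and on $\cW\times Z$
\[
\dot{\tilde u}=-r\langle\nabla_\theta u,\Lambda^{-1}h\rangle+O\big(r|e|(|h|+|\nabla_\theta u|)+|e|^2\big).
\]
\end{lemma}

\begin{proof}
The matrices $K$ and $\Lambda$ have bounded derivatives, so their inverses stay bounded on a uniform neighborhood of $\cW$. This gives the regularity. Since $\tB-B=O(|e|)$, both \eqref{eq:field} and \eqref{eq:fieldcorr} read
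\[
\dot\theta=-rh+A_1^\top y+O(r|e|+|e|^2).
\]
By \eqref{eq:edot} we have $y=-(\kappa K)^{-1}(\dot e+(A-B)\dot\theta)$. Substituting this and multiplying by $\Lambda^{-1}$ yields
\[
\dot\theta+Q\dot e=-r\Lambda^{-1}h+O(r|e|+|e|^2).
\]
Finally, $\dot{\tilde u}=\langle\nabla_\theta u,\dot\theta+Q\dot e\rangle+O(|e|\,|F|)$ and $|F|=O(r|h|+|e|)$.
\end{proof}

Thus an actor whose critic stays exact follows $-\Lambda^{-1}h$ instead of $-h$. Without sharing, \eqref{eq:alg} has $\Lambda=I$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
All statements about the iterates are meant almost surely on $\cE$.

\emph{Step 1: the critic becomes exact.} In each case we find a $2$-regular $U$ with $\dot U\le-c|e|^2$ on $\cW\times Z$. Note that
\[
\nabla_\theta L_g=(\tB-A)^\top De,\qquad\nabla_\omega L_g=-\Phi^\top De .
\]
In case (i), take $U=rL_h+L_g$. Then $\nabla_\theta U=-\dot\theta+\tB^\top y$, and completing the square gives
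\[
\dot U=-|\dot\theta|^2+\langle\tB^\top y,\dot\theta\rangle-\kappa y^\top Ky
\le\tfrac14|\tB^\top y|^2-\kappa y^\top Ky\le-(1-\eta)\kappa k_0|De|^2 .
\]
This suffices, since $d$ is bounded below.

In case (iii), the same $U$ satisfies $\dot\theta=-\nabla_\theta U$ by \eqref{eq:fieldcorr}. Hence
\begin{equation}\label{eq:exact}
\dot U=-|\nabla_\theta U|^2-\kappa|\nabla_\omega U|^2,
\end{equation}
which is at most $-\kappa k_0|De|^2$ under (L2).

In case (ii), write $\langle x,x'\rangle_D=x^\top Dx'$. Jensen's inequality and $d^\top P\le d^\top$ give $\|Px\|_D\le\|x\|_D$. This implies $\langle x,x-Px\rangle_D\ge\frac12\|x-Px\|_D^2$. For $x=(I-\lambda P)^{-1}e$ we have $Me=x-Px$ and $e=\lambda Me+(1-\lambda)x$. Therefore
\[
e^\top y=\langle e,Me\rangle_D\ge\tfrac12\|Me\|_D^2\ge\mu|e|^2
\]
for some $\mu>0$, because $M^{-1}=(I-\lambda P)\sum_{j\le T}P^j$ is bounded. Take $U=rL_h+\frac12e^\top K^{-1}e$. The matrix $K$ does not depend on $\omega$, the error $e$ is bounded, and $\dot\theta=-rh+O(|e|)$. By \eqref{eq:edot},
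\[
\dot U\le-r^2|h|^2+Cr|h||e|+C|e|^2-\kappa e^\top y\le(C'-\kappa\mu)|e|^2 ,
\]
where $C'$ and $\mu$ do not depend on $\kappa$ or $\lambda$. Choose $\kappa_0\ge C'/\mu$ so large that also $BB^\top\preceq2\kappa_0K$.

In all cases Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:sume}
\sum_nb(n)|e_n|^2<\infty .
\end{equation}
Applying Lemma~\ref{lem:transfer} and Lemma~\ref{lem:seq}(a) to the components of $e$ yields $e_n\to0$. Without (L2), \eqref{eq:exact} still gives $\sum_nb(n)|\nabla_wU_n|^2<\infty$, and the same argument yields $\nabla_wU_n\to0$. This is the last claim of the theorem.

\emph{Step 2: the slow motion is a descent.} In case (iii) we have $\Lambda\succeq I$. In cases (i) and (ii) we have $\|(\kappa K)^{-1/2}B\|^2\le4\eta$, with $\eta=1/2$ in case (ii). For a vector $x$, put $x_A=(\kappa K)^{-1/2}Ax$ and $x_B=(\kappa K)^{-1/2}Bx$. Then
\[
x^\top\Lambda x=|x|^2+|x_A|^2-\langle x_A,x_B\rangle\ge|x|^2-\tfrac14|x_B|^2\ge(1-\eta)|x|^2 .
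\]
So $\Lambda^{-1}$ is bounded in all cases. Taking $x=\Lambda^{-1}h$ and using that $\Lambda$ is bounded, we obtain $\langle h,\Lambda^{-1}h\rangle\ge c|h|^2$. Lemma~\ref{lem:slow} with $u=L_h$ now gives
\[
\dot{\tilde u}\le-cr|h|^2+Cr|h||e|+C|e|^2\le-\tfrac c2r|h|^2+C''|e|^2 .
\]
By \eqref{eq:sume} and Lemma~\ref{lem:transfer}, $\tilde u_n$ converges and $\sum_na(n)|h_n|^2<\infty$. Since $e_n\to0$, the sequence $L_h(\theta_n,z_n)$ converges as well.

\emph{Step 3: the policy gradient vanishes.} Let $u$ be a component of $h$. Lemma~\ref{lem:slow} gives $\dot{\tilde u}=O(r+|e|^2)$. By Lemma~\ref{lem:transfer} and \eqref{eq:sume}, $\tilde u_{n+1}-\tilde u_n=O(a(n))+\varepsilon_n$ with $\sum_n\varepsilon_n$ convergent. Moreover $\tilde u_n-u_n\to0$ and $\sum_na(n)u_n^2<\infty$. Lemma~\ref{lem:seq}(a) with $\gamma_n=a(n)$ shows that $\tilde u_n\to0$. Hence $u_n\to0$.
\end{proof}

\paragraph{A Finite Head Rate is Sufficient.}
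Condition (L3) can be checked without knowing the transition probabilities. Suppose that on $\cW\times Z$ the returns and the critic are bounded in absolute value by $\bar G$, and the scores $\ell_t$ are bounded in norm by $\bar\ell$. For a state $s$ with time index $t$, we have $|\nabla_\theta v(s)|\le(T+1-t)\bar\ell\bar G$, $|\nabla_\theta\log d(s)|\le t\bar\ell$ and $|e(s)|\le2\bar G$. All rows of $B$ and $\tB$ therefore have norm at most $(T+1)\bar\ell\bar G$. Hence (L3) holds if
\[
4\kappa k_0>|\cS|\,(T+1)^2\,\bar\ell^{\,2}\,\bar G^2 .
\]
One can meet this bound by scaling down the rewards, by reducing the sensitivity of the policy, or by raising the learning rate of the value head. The value coefficient does not enter.

\paragraph{Conclusions and Outlook.}
Actor-critic methods with shared weights do not converge in general, on one time scale or on two. They converge if the value head is fast enough, and for Monte Carlo returns we determined the optimal constant. The positive results concern plain stochastic gradient steps and, apart from linear networks, runs that stay in a region where the network is regular. They need a head of full rank, except for the last claim of Theorem~\ref{th:main}. We have not determined the optimal constant for $\lambda<1$, and we have not treated adaptive optimizers such as Adam.

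\begin{thebibliography}{99}\small
\bibitem[Andrychowicz et~al.(2021)]{Andrychowicz21} M.~Andrychowicz et al. What matters for on-policy deep actor-critic methods? A large-scale study. \emph{ICLR}, 2021.
\bibitem[Baird(1995)]{Baird95} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Benveniste et~al.(1990)]{Benveniste90} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem[Berner et~al.(2019)]{Berner19} C.~Berner et al. Dota 2 with large scale deep reinforcement learning. arXiv:1912.06680, 2019.
\bibitem[Borkar(1997)]{Borkar97} V.~S. Borkar. Stochastic approximation with two time scales. \emph{Systems \& Control Letters}, 29, 1997.
\bibitem[Brandi\`ere and Duflo(1996)]{Brandiere96} O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 32, 1996.
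\bibitem[Chen and Zhao(2023)]{Chen23} X.~Chen and L.~Zhao. Finite-time analysis of single-timescale actor-critic. \emph{NeurIPS}, 2023.
\bibitem[Chung et~al.(2019)]{Chung19} W.~Chung, S.~Nath, A.~Joseph, and M.~White. Two-timescale networks for nonlinear value function approximation. \emph{ICLR}, 2019.
\bibitem[Cobbe et~al.(2021)]{Cobbe21} K.~Cobbe, J.~Hilton, O.~Klimov, and J.~Schulman. Phasic policy gradient. \emph{ICML}, 2021.
\bibitem[Espeholt et~al.(2018)]{Espeholt18} L.~Espeholt et al. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. \emph{ICML}, 2018.
\bibitem[Georgoudios et~al.(2026)]{Georgoudios26} N.~Georgoudios, K.~Spiliopoulos, and J.~Sirignano. Scaling effects and uncertainty quantification in neural actor critic algorithms. arXiv:2601.17954, 2026.
\bibitem[Hamza and Chen(2026)]{Hamza26} I.~Hamza and Z.~Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.
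\bibitem[Holzleitner et~al.(2020)]{Holzleitner20} M.~Holzleitner, L.~Gruber, J.~Arjona-Medina, J.~Brandstetter, and S.~Hochreiter. Convergence proof for actor-critic methods applied to PPO and RUDDER. arXiv:2012.01399, 2020.
\bibitem[Karmakar and Bhatnagar(2018)]{Karmakar18} P.~Karmakar and S.~Bhatnagar. Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. \emph{Math. Oper. Res.}, 43, 2018.
\bibitem[Katzenberger(1991)]{Katzenberger91} G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 19, 1991.
\bibitem[Konda and Tsitsiklis(2003)]{Konda03} V.~R. Konda and J.~N. Tsitsiklis. On actor-critic algorithms. \emph{SIAM J. Control Optim.}, 42, 2003.
\bibitem[Kushner and Yin(2003)]{Kushner03} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
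\bibitem[Maei et~al.(2009)]{Maei09} H.~R. Maei, C.~Szepesv\'ari, S.~Bhatnagar, D.~Precup, D.~Silver, and R.~S. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. \emph{NeurIPS}, 2009.
\bibitem[Mahadevan et~al.(2026)]{Mahadevan26} V.~Mahadevan, C.~Chen, S.~D. Liu, and S.~Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172, 2026.
\bibitem[Mnih et~al.(2016)]{Mnih16} V.~Mnih et al. Asynchronous methods for deep reinforcement learning. \emph{ICML}, 2016.
\bibitem[Olshevsky and Gharesifard(2023)]{Olshevsky23} A.~Olshevsky and B.~Gharesifard. A small gain analysis of single timescale actor critic. \emph{SIAM J. Control Optim.}, 61, 2023.
\bibitem[Pemantle(1990)]{Pemantle90} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 18, 1990.
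\bibitem[Raileanu and Fergus(2021)]{Raileanu21} R.~Raileanu and R.~Fergus. Decoupling value and policy for generalization in reinforcement learning. \emph{ICML}, 2021.
\bibitem[Robbins and Siegmund(1971)]{Robbins71} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\bibitem[Schulman et~al.(2016)]{Schulman16} J.~Schulman, P.~Moritz, S.~Levine, M.~Jordan, and P.~Abbeel. High-dimensional continuous control using generalized advantage estimation. \emph{ICLR}, 2016.
\bibitem[Schulman et~al.(2017)]{Schulman17} J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, and O.~Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
\bibitem[Singh et~al.(2026)]{Singh26} R.~Singh, V.~S. Borkar, and E.~Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.
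\bibitem[Tian et~al.(2023)]{Tian23} H.~Tian, A.~Olshevsky, and I.~Paschalidis. Convergence of actor-critic with multi-layer neural networks. \emph{NeurIPS}, 2023.
\bibitem[Wang et~al.(2020)]{Wang20} L.~Wang, Q.~Cai, Z.~Yang, and Z.~Wang. Neural policy gradient methods: Global optimality and rates of convergence. \emph{ICLR}, 2020.
\bibitem[Wu et~al.(2020)]{Wu20} Y.~Wu, W.~Zhang, P.~Xu, and Q.~Gu. A finite-time analysis of two time-scale actor-critic methods. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Further Details on Linear Networks}

\begin{lemma}\label{lem:linear}
Consider \eqref{eq:alg} with $\lambda=1$ and constant $z_1$ under (A1) and (A2). Let $\psi$ and $V$ be affine in $w$, let $K\succ0$, and let $d$ be bounded away from zero over all policies. Then there is a constant $C_1$ such that $\cW=\{w:|V|\le C_1\}$ satisfies (L1) and (L2), and $\Prob(\cE)=1$.
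\end{lemma}

\begin{proof}
The softmax function, its entropy and its scores are bounded with all their derivatives. Hence (L1) and (L2) hold for every $C_1$, and $h$ and $v$ are bounded on the whole space. The matrix $\Theta=AA^\top+\kappa K$ is constant and positive definite, and $\dot V=\Theta D(v-V)-rAh$. Put $\|V\|^2=V^\top\Theta^{-1}V$. There is $C_0$ such that
\[
V^\top\Theta^{-1}\dot V=-V^\top DV+O(|V|)\le-c\|V\|^2\qquad\text{whenever }\|V\|\ge C_0 .
\]
The function $f=\max(\|V\|-C_0,0)^2$ has a Lipschitz gradient, and the increments of $V$ are at most $Cb(n)(1+|V_n|)$. Therefore
\[
\E[f_{n+1}\mid\cF_n]\le(1+Cb(n)^2)f_n+Cb(n)^2-2c\,b(n)f_n .
\]
By the theorem of \citet{Robbins71}, a nonnegative adapted sequence with this property converges almost surely, and the subtracted terms are summable. Hence $f_n\to0$. Any $C_1$ larger than the maximum of $|V|$ on $\{\|V\|\le C_0\}$ will do.
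\end{proof}

\subsection{Escape from a Repelling Point}

Non-convergence to unstable points is classical on one time scale \citep{Pemantle90,Brandiere96}. The following variant also serves on two time scales.

\begin{lemma}\label{lem:trap}
Let $X_n\ge0$ and $\xi_n$ be adapted, and let $E_n\in\cF_n$. Suppose that there are constants $c,C>0$ and $n_0$ such that for $n\ge n_0$, on $E_n$,
\[
X_{n+1}\ge X_n+b(n)\xi_{n+1}+c\,b(n)^2,\qquad\E[\xi_{n+1}\mid\cF_n]\ge0,\qquad|\xi_{n+1}|\le C\sqrt{X_n}.
\]
Then the event that $X_n\to0$ and $E_n$ occurs for all large $n$ has probability zero.
\end{lemma}

\begin{proof}
Fix $n\ge n_0$. For $j\ge n$ put $\beta_j=\sum_{i\ge j}b(i)^2$ and $t_j=1/(C^2(\beta_n+\beta_j))$. All $t_j$ lie between $1/(2C^2\beta_n)$ and $1/(C^2\beta_n)$, so
\[
t_{j+1}-t_j=t_jt_{j+1}C^2b(j)^2\ge\tfrac12t_{j+1}^2C^2b(j)^2 .
\]
Hoeffding's lemma states that $\E e^{-t\xi}\le e^{-t\E\xi+t^2L^2/2}$ if $|\xi|\le L$. On $E_j$ it gives
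\begin{align*}
\E[e^{-t_{j+1}X_{j+1}}\mid\cF_j]
&\le\exp\Big(-\big(t_{j+1}-\tfrac12t_{j+1}^2C^2b(j)^2\big)X_j-c\,t_{j+1}b(j)^2\Big)\\
&\le\exp\Big(-t_jX_j-\frac{c\,b(j)^2}{2C^2\beta_n}\Big).
\end{align*}
Let $\Omega_n=\{X_j\to0\}\cap\bigcap_{j\ge n}E_j$. Iterating the inequality and using Fatou's lemma, we get $\Prob(\Omega_n\mid\cF_n)\le e^{-c/(2C^2)}<1$. The events $\Omega_n$ increase, so the same bound holds for $\Prob(\Omega_m\mid\cF_n)$ whenever $n\ge m$. By L\'evy's zero-one law this conditional probability tends to $1_{\Omega_m}$ as $n\to\infty$. Hence $\Prob(\Omega_m)=0$ for every $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:bandit}}

Let $i\in\{0,1\}$ be the sampled action. The entropy has derivative $-\theta\sigma'(\theta)$. Hence
\[
\delta=i\Delta-V,\qquad-\hat h=\delta\,(i-\sigma(\theta))-\nu\theta\sigma'(\theta),\qquad
g(\theta):=-h=\sigma'(\theta)(\Delta-\nu\theta).
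\]
The variable $u=\kappa\theta-\alpha\omega=(\kappa+\alpha^2)\theta-\alpha V$ is not moved by the critic, since $u_{n+1}=u_n-\kappa a(n)\hat h_n$. In the coordinates $(\theta,u)$, the mean field is the Li\'enard system
\begin{equation}\label{eq:lienard}
\dot\theta=f_r(\theta)+u,\qquad\dot u=\kappa r\,g(\theta),\qquad
f_r(\theta)=r\,g(\theta)+\alpha\Delta\sigma(\theta)-(\kappa+\alpha^2)\theta .
\end{equation}
Let $w^*$ be the point with $\theta=\theta^*$ and $e=0$. There $u$ takes the value $u^*=-f_r(\theta^*)$, which does not depend on $r$.

\paragraph{Boundedness and part (a).}
By Lemma~\ref{lem:linear}, $V_n$ is bounded. So $\hat h_n$ is bounded, and the martingale part of $u_n$ converges. If $|u_n|$ is large, then $\theta_n-\theta^*$ has the sign of $u_n$, and $g(\theta_n)$ has the opposite sign. By Lemma~\ref{lem:seq}(b), $u_n$ is bounded, and hence so is $w_n$. We have $K=1$ and $\tB=B=\Delta\sigma'(\theta)\le\Delta/4$. Part (a) follows from Theorem~\ref{th:main}(i), applied to the closed balls of integer radius.

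\paragraph{Reduction of part (b).}
Suppose that $\theta_n$ converges. Its limit is a zero of $g$, since otherwise $u_n$ would be unbounded. So the limit is $\theta^*$. The mean field of $\omega$ is $\kappa(\Delta\sigma(\theta)-\alpha\theta-\omega)$, and Lemma~\ref{lem:seq}(b), applied to $\omega_n$ and $-\omega_n$, gives $w_n\to w^*$. It remains to show that $\Prob(w_n\to w^*)=0$.

\paragraph{An increasing energy.}
Put $\Psi(\theta)=L_h(\theta)-L_h(\theta^*)$, so that $\Psi'=-g$ and $\Psi''(\theta^*)=B^*/\theta^*>0$. Define
\[
X_n=\Psi(\theta_n)+\frac{(u_n-u^*)^2}{2\kappa r_n},\qquad
\xi_{n+1}=-g(\theta_n)\frac{\theta_{n+1}-\theta_n}{b(n)}-(u_n-u^*)\hat h_n .
\]
Let $E_n$ be the event that $w_n$ lies in a small fixed neighborhood of $w^*$, and let $n$ be large. Since $r_{n+1}\le r_n$ and $\Psi$ is strongly convex near $\theta^*$, we have on $E_n$
\begin{equation}\label{eq:energy}
X_{n+1}\ge\Psi(\theta_{n+1})+\frac{(u_{n+1}-u^*)^2}{2\kappa r_n}\ge X_n+b(n)\xi_{n+1}+c(\theta_{n+1}-\theta_n)^2 .
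\end{equation}
We check the hypotheses of Lemma~\ref{lem:trap}. First, $|\xi_{n+1}|\le C(|\theta_n-\theta^*|+|u_n-u^*|)\le C'\sqrt{X_n}$, because $r_n\le r_0$. Second, \eqref{eq:lienard} gives
\[
\E[\xi_{n+1}\mid\cF_n]=-g(\theta_n)\big(f_{r_n}(\theta_n)-f_{r_n}(\theta^*)\big).
\]
This is nonnegative on $E_n$, since $f_r'(\theta^*)=\alpha B^*-\kappa-\alpha^2-rB^*/\theta^*>0$ and $r_n\to r$. Third, at $w_n=w^*$ we have $\delta=\Delta(i-\sigma)$ with $\sigma=\sigma(\theta^*)$. The identity $(i-\sigma)^2-\sigma(1-\sigma)=(i-\sigma)(1-2\sigma)$ then gives
\[
\frac{\theta_{n+1}-\theta_n}{b(n)}=\Delta(i-\sigma)\big(\alpha+r_n(1-2\sigma)\big).
\]
As $\alpha>r$, this is bounded away from zero for both actions and all large $n$. By continuity, $(\theta_{n+1}-\theta_n)^2\ge c\,b(n)^2$ on $E_n$. So Lemma~\ref{lem:trap} applies.

\paragraph{Conclusion.}
It suffices to show that $X_n\to0$ almost surely on $\{w_n\to w^*\}$. This needs an argument when $r=0$. On this event $r_jX_j\to0$, and the second inequality in \eqref{eq:energy} gives, for large $j$,
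\[
r_{j+1}X_{j+1}\ge r_jX_j+r_jb(j)\bar\xi_{j+1}-(r_j-r_{j+1})\Psi(\theta_{j+1}),
\]
where $\bar\xi_{j+1}=\xi_{j+1}-\E[\xi_{j+1}\mid\cF_j]$. The martingale $\sum_jb(j)\bar\xi_{j+1}$ converges. Sum over $j\ge n$, use Abel's inequality for the monotone sequence $r_j$, and divide by $r_n$. The result is
\[
X_n\le\sup_{l\ge n}\Big|\sum_{j=n}^lb(j)\bar\xi_{j+1}\Big|+\sup_{j>n}\Psi(\theta_j),
\]
and the right-hand side tends to zero. \qed

\subsection{Proof of Theorem~\ref{th:relu}}

While $x>0$, the outputs of the network are $o=(\psi,V)=(px,\omega x)$. With $\delta=R+i\Delta-V$ and
\[
\zeta=\big(r[\delta(i-\sigma(\psi))-\nu\psi\sigma'(\psi)],\ \delta\big),
\]
the increment of $(x,p,\omega)$ is $b(n)(p\zeta_1+\omega\zeta_2,\ x\zeta_1,\ x\zeta_2)$. The conditional mean of $\zeta$ is $(rg(\psi),v-V)$, with $g$ as in the previous proof. In the increment of $\chi=x^2-p^2-\omega^2$, the terms of first order in $b(n)$ cancel. Initially $\chi=1$.

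\paragraph{Boundedness and part (a).}
Choose $L>0$ with $L^2>\max(\Delta/\nu,|R|+\Delta)$. Define the compact set
\[
\cW=\{x>0,\ \tfrac12\le\chi\le2,\ |p|\le L+1,\ |\omega|\le L+1\},
\]
and stop the iteration when it first leaves $\cW$. Up to that time the weights change by $O(b(n))$ per step, and $\chi$ changes by $O(b(n)^2)$. We may assume that $\sum_nb(n)^2$ is small, since otherwise the claim is empty for large $C$. Then all steps are at most $1/4$ and $|\chi_n-1|\le1/2$. In particular $x$ stays at least $1/\sqrt2$.

By Doob's inequality, with probability at least $1-C\sum_nb(n)^2$ the stopped martingale parts of $p$ and $\omega$ never exceed $1/4$ in absolute value. On $\cW$ we have $|\psi|\ge p^2$ and $|V|\ge\omega^2$. So the mean increment of $p$ points towards zero when $|p|\ge L$, and the same holds for $\omega$. On the event just described, $|p|$ and $|\omega|$ therefore never exceed $L+3/4$, and the iteration never leaves $\cW$. We work on this event from now on.

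We have $K=x^2$ and $BB^\top=\Delta^2\sigma'(\psi)^2(p^2+x^2)\le\Delta^2x^2/8$. For $\Delta<4\sqrt2$, Theorem~\ref{th:main}(i) gives $g(\psi_n)\to0$, and so $\psi_n\to\Delta/\nu$. This is part (a).

\paragraph{Reduction of part (b).}
The parameters are chosen so that the mean of $\zeta$ vanishes exactly at $o^*=(\psi^*,\psi^*)$. Suppose that $\psi_n$ converges. Its limit is $\psi^*$, since otherwise $p_n$ would be unbounded. The sequence $\chi_n$ converges as well. The equation $x^2=\chi+\psi^2/x^2+\omega^2$ determines $x>0$ as a continuous function of $(\chi,\psi,\omega)$ that increases with $|\omega|$. Hence $V_n-f(\omega_n)\to0$ for an increasing homeomorphism $f$ of $\mathbb R$. The mean field of $\omega$ is $x(v-V)$, so Lemma~\ref{lem:seq}(b) gives $\omega_n\to f^{-1}(\psi^*)$. Thus $w_n$ converges to a point of the compact set $\Gamma=\{w\in\cW:o=o^*\}$.

\paragraph{Every point of $\Gamma$ repels.}
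We have $o_{n+1}-o_n=b(n)\Theta\zeta+O(b(n)^2)$, and the mean of $\zeta$ is $S(o-o^*)+O(|o-o^*|^2)$, where
\[
\Theta=\begin{pmatrix}x^2+p^2&p\omega\\p\omega&x^2+\omega^2\end{pmatrix},\qquad
S=\begin{pmatrix}-11r/\psi^*&0\\11&-1\end{pmatrix}.
\]
Fix a point of $\Gamma$. There $p=\omega$ and $p^2(\chi+2p^2)=(\psi^*)^2\ge9$. This implies $p^2\ge1$ and $x^2\le4p^2$. Consequently $\det(\Theta S)>0$ and
\[
\operatorname{tr}(\Theta S)=11p^2-(x^2+p^2)\Big(1+\frac{11r}{\psi^*}\Big)\ge11p^2-5p^2\cdot\frac{21}{10}>0 .
\]
Both eigenvalues of $\Theta S$ have positive real part. So there is $\Sigma\succ0$ with $\Sigma\Theta S+(\Theta S)^\top\Sigma=I$ at this point. Put
\[
X_n=(o_n-o^*)^\top\Sigma(o_n-o^*),\qquad\xi_{n+1}=2(o_n-o^*)^\top\Sigma\Theta_n\zeta .
\]
In a small neighborhood of the point, $\E[\xi_{n+1}\mid\cF_n]\ge\frac12|o_n-o^*|^2$ and $|\xi_{n+1}|\le C\sqrt{X_n}$. Moreover,
\[
X_{n+1}-X_n-b(n)\xi_{n+1}=b(n)^2\Big((\Theta_n\zeta)^\top\Sigma\,\Theta_n\zeta+O\big(|o_n-o^*|+b(n)\big)\Big).
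\]
At $o^*$ we have $\zeta_2=\Delta(i-\sigma(\psi^*))\ne0$ for both actions. So the right-hand side is at least $c\,b(n)^2$ if the neighborhood is small and $n$ is large. By Lemma~\ref{lem:trap}, convergence to a point of $\Gamma$ inside this open neighborhood has probability zero. Finitely many such neighborhoods cover $\Gamma$. \qed

\subsection{Proof of Theorem~\ref{th:worst}}

\paragraph{The worst policy.}
With $t=\frac{100}9B_0\theta$, the expected return is $J(\theta)=\sum_sd(s)\sigma(t_s-\log9)$. Thus $J(0)=1/10$. Since $d^\top B_0=0$, we have $\sum_sd(s)t_s=0$. If all $t_s\le\log9$, strict convexity of $\sigma$ on $(-\infty,0]$ gives $J>1/10$ unless $t=0$, that is, unless $\theta=0$. If some $t_s>\log9$, then $J>\frac15\cdot\frac12$. So $\theta=0$ is the unique global minimizer. The Hessian of $J$ there is positive definite, since $\sigma''(-\log9)>0$ and $B_0$ has rank two.

\paragraph{The critic is stable.}
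Here $K=I$. Since $\sigma'(-\log9)=9/100$, we have $B=B_0$ at $\theta=0$. By \eqref{eq:field} and \eqref{eq:edot}, $\dot e=-He+r(A-B)h$ with $H=(I+(A-B)A^\top)D$. At $\theta=0$,
\[
H=\frac15\begin{pmatrix}6&6&0\\-9&-4&0\\12&-8&1\end{pmatrix}.
\]
Its eigenvalues are $1/5$ and $(1\pm\sqrt{-29})/5$. So there is $\Sigma\succ0$ with $\Sigma H+H^\top\Sigma=2I$ at $\theta=0$. Near $w^*$, the derivative of $e^\top\Sigma e$ along the mean field is at most $-|e|^2+Cr|e||h|$.

\paragraph{The slow motion is reversed.}
At $\theta=0$, the matrix in \eqref{eq:Lambda} is
\[
\Lambda=I+A^\top(A-B_0)=\begin{pmatrix}-1&3\\-3&-1\end{pmatrix},
\qquad\text{so}\qquad x^\top\Lambda^{-1}x=-\tfrac1{10}|x|^2\ \text{ for all }x .
\]
Apply Lemma~\ref{lem:slow} to $u=J$ on a small ball around $w^*$, with $r\le1$. Since $\nabla J=-h$, the function $\tilde J=J-\langle h,Qe\rangle$ satisfies
\[
\dot{\tilde J}\le-\tfrac r{20}|h|^2+Cr|h||e|+C|e|^2 .
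\]
Put $U=\tilde J-\frac1{10}+C_1e^\top\Sigma e$. The pair $(\theta,e)$ is a smooth coordinate system, and $c|\theta|\le|h|\le C|\theta|$ near $w^*$. Choose first $C_1$ large and then $\bar r\le1$ small. For some $\varepsilon>0$, all $|w-w^*|\le2\varepsilon$ and all $r\le\bar r$, we obtain
\begin{equation}\label{eq:worst}
c|w-w^*|^2\le U\le C|w-w^*|^2,\qquad\dot U\le-\tfrac r{40}|h|^2-|e|^2\le-c\,r\,U .
\end{equation}

\paragraph{Conclusion.}
Let $\cW$ be the closed ball of radius $\varepsilon$ around $w^*$. By enlarging the constant in the theorem, we may assume that $w_0\in\cW$ and that steps taken from $\cW$ have length at most $\varepsilon$. By Taylor's formula and \eqref{eq:worst}, the process $U_n+C\sum_{j\ge n}b(j)^2$, stopped on leaving $\cW$, is a nonnegative supermartingale. On leaving, its value is at least $c\varepsilon^2$. So the probability of leaving is at most
\[
\frac C{c\,\varepsilon^2}\Big(|w_0-w^*|^2+\sum_nb(n)^2\Big).
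\]
On the complementary event, Lemma~\ref{lem:transfer} and \eqref{eq:worst} show that almost surely $U_n$ converges and $\sum_na(n)U_n<\infty$. Hence $U_n\to0$, and $w_n\to w^*$. \qed

\end{document}
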